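# Occam's Razor for Graph Reconstruction: Fast Rates from the Entropy of a Single Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph reconstruction, one learns to predict from their features whether two vertices are linked, using a training graph with $n$ i.i.d. vertices and conditionally independent edges. Papa, Clémençon and Bellet (2016) found that VC classes are learned at rate $\log n/n$ in this problem, with no margin condition. We show that this reflects a principle involving no hypothesis class. Suppose a known code describes the neighborhood of a typical vertex in the Bayes graph in $L$ bits on average, given the features. Then a penalized estimator has expected excess risk $O(L/n)$, whatever the edge probabilities. This is the bound that Occam's razor gives for *noiseless* classification. Consequently, any algorithm that learns these neighborhoods from clean labels at rate $n^{-\beta}$, $0<\beta\le1$, yields reconstruction from noisy edges at the same rate, up to logarithms. The proof rests on a new inequality: the correlation of a random graph with bounded independent noise is at most a constant times the sum of the entropies of its rows. The bound extends to sparse graphs, including power-law graphs, whose edge probabilities are dominated by a product of known vertex weights. It is tight in the worst case. The estimator is randomized and, for general codes, not computationally efficient.

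## 1 Introduction

Occam's razor says that a classifier which can be described in $L$ bits can be learned from $n$ clean examples with error $O(L/n)$ (Blumer et al., 1987). Label noise degrades this guarantee to $\sqrt{L/n}$. The usual way to recover faster rates is to restrict the noise through a margin condition (Mammen and Tsybakov, 1999).

Graph reconstruction (Biau and Bleakley, 2006) behaves differently. Here the examples are the pairs of vertices of a training graph, and the labels are its edges. Papa et al. (2016) proved that empirical risk minimization over a VC class has excess risk $O(\log n/n)$, plus twice the bias, for every distribution. Their theorem leaves open which quantity governs the rate in general, and hence what happens for nonparametric models or adaptive algorithms. It is also uninformative for graphs of bounded average degree, where predicting no edge at all has risk $O(1/n)$. They name power-law degree distributions as an open direction.

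This paper makes three contributions.

**An Occam bound without margin conditions.** We bound the expected excess risk by twice the bias plus $O(L/n)$, where $L$ is the average description length of *one neighborhood* under a code chosen by the learner. Nothing is assumed about how neighborhoods vary from vertex to vertex. Noisy reconstruction on $\mathcal X^2$ thereby reduces to noiseless classification on $\mathcal X$.

**A row-entropy inequality.** A graph whose rows each take $L$ bits may take $nL$ bits in total, so the usual entropy bound gives the rate $\sqrt{L/n}$. We prove that its correlation with bounded independent noise is *linear* in the row entropies, with no logarithmic loss.

**Sparse graphs and sampled pairs.** When edge probabilities are dominated by a product of known vertex weights, the bound holds for a normalized risk, with $n$ replaced by the total weight. The weights may have any distribution on $(0,1]$. We also treat Poisson sampling of pairs, give a transductive version for dependent edges, and prove a matching worst-case lower bound.

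Section 2 fixes the setting and reviews earlier work. Section 3 states the main results and Section 4 extends them. Section 5 gives examples and the lower bound, and Section 6 concludes. All remaining proofs are in the Supplementary Material.

## 2 Background and Preliminaries

### 2.1 The Probabilistic Setup and Neighborhood Codes

The features $X_1,\dots,X_n$, $n\ge2$, are i.i.d. with law $\mu$ on a measurable space $\mathcal X$. Given the features, the edges $e_{ij}=e_{ji}$, $i<j$, are independent Bernoulli variables with means $\eta(X_i,X_j)$, where $\eta$ is symmetric. A *rule* is a symmetric measurable map $g:\mathcal X^2\to\{0,1\}$, with risk
$$\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{12}\}.$$
The Bayes rule $g^*=\mathbb I\{\eta>1/2\}$ attains the minimum $\mathcal R^*$. Estimators may randomize their predictions, and their risk is evaluated on a fresh pair of vertices. Logarithms are natural, $H$ is Shannon entropy, and $C$ denotes a universal constant.

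**Definition.** A *neighborhood code* assigns measurably, to each $k\ge0$ and $x_0,\dots,x_k\in\mathcal X$, finite lengths $\ell(y\mid x_0;x_1,\dots,x_k)$ for $y\in\{0,1\}^k$, subject to Kraft's inequality $\sum_ye^{-\ell(y\mid\cdots)}\le1$. The *neighborhood length* of a rule $g$ under a law $\nu$ is
$$L_k(g,\nu)=\mathbb E\,\ell\big((g(X_0,X_j))_{j=1}^k\mid X_0;X_1,\dots,X_k\big),\qquad X_0,\dots,X_k\overset{\text{iid}}{\sim}\nu .$$

A code that describes only some labelings is made finite by replacing $\ell$ with $\log2+\min(\ell,k\log2)$. We do so without further comment.

Let $\mathcal Z$ be the set of adjacency matrices of simple graphs on $[N]=\{1,\dots,N\}$. For $z\in\mathcal Z$ and $U\subseteq[N]$, write $z[U]$ for the induced subgraph and $z_{i,U}=(z_{ij})_{j\in U\setminus\{i\}}$ for a partial row. When the vertices carry features, set
$$\ell_i(z,U)=\ell\big(z_{i,U}\mid X_i;(X_j)_{j\in U\setminus\{i\}}\big),$$
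with indices listed in increasing order.

### 2.2 Related Results

Biau and Bleakley (2006) obtained the rate $n^{-1/2}$ for VC classes, and Papa et al. (2016) the rate $\log n/n$. Wang et al. (2018) treated incomplete data graphs. On the complete graph they obtain $n^{-1/(1+r)}$ for classes on $\mathcal X^2$ with sup-norm entropy $O(\varepsilon^{-r})$, provided $r<1$.

The neighborhoods $g(x,\cdot)$ are known to matter in distribution-free theory. A uniform bound on their VC dimension gives uniform convergence at a rate of about $n^{-1/2}$ (Livni and Mansour, 2019), and characterizes learnability (Coregliano and Malliaris, 2024, 2025). Holzman et al. (2026) extend uniform estimation beyond product measures. Hopkins et al. (2022) convert noiseless learners into agnostic ones, at a polynomial cost in sample size.

Our proofs borrow several ideas. Coding the labels of training and test points together follows Blum and Langford (2003). We use the selection bound of Russo and Zou (2016) along a chain, as in Asadi et al. (2018). Revealing random coordinates to control conditional uncertainty is the idea behind Haussler's (1995) packing lemma. Discretization by a sampled grid appears in Coregliano and Malliaris (2025) and Holzman et al. (2026). Trying all labelings of a subsample and then validating is the device of Hopkins et al. (2022).

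## 3 Occam's Razor Needs No Margin

Fix a neighborhood code. To predict whether $x$ and $x'$ are linked, add two vertices with these features to the training vertices, and number all $N=n+2$ vertices in uniformly random order. Toss a fair coin $\sigma_i\in\{0,1\}$ for each training vertex, and put $\sigma_i=0$ for the two new ones. Compute
$$\hat z\in\arg\min_{z\in\mathcal Z}\Big\{\sum_{i\ne j}\sigma_i\sigma_j\,\mathbb I\{z_{ij}\ne e_{ij}\}+225\sum_{i=1}^N\ell_i(z,[N])\Big\},\tag{1}$$
breaking ties lexicographically. The prediction $\hat g_n(x,x')$ is the entry of $\hat z$ that joins the two new vertices.

**Theorem 1** (OCCAM BOUND) *For every neighborhood code, every $(\mu,\eta)$ and every $n\ge2$,*
$$\mathbb E\,\mathcal R(\hat g_n)-\mathcal R^*\le\inf_g\Big\{2\big(\mathcal R(g)-\mathcal R^*\big)+2000\,\frac{L_{n+1}(g,\mu)}{n+1}\Big\},$$
*where the infimum is over all rules.*

**Remark 1** (ON ADAPTIVITY) *Codes $\ell^1,\ell^2,\dots$ merge into the single code $\min_s\{\ell^s+\log(s(s+1))\}$. One estimator therefore competes with countably many models, at an additive cost $O(\log(s+1)/n)$ for model $s$.*

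**Remark 2** (ON THE FORM OF THE BOUND) *Papa et al. (2016) give a high-probability bound for a member of a fixed class. Theorem 1 holds in expectation, for a randomized estimator. We have not optimized the constants.*

The main difficulty is to show that the penalty in (1) prevents $\hat z$ from fitting the edge noise. This is the content of the next result.

**Theorem 2** (ROW-ENTROPY INEQUALITY) *Let $\xi_{ij}$, $1\le i<j\le N$, be independent centered variables in $[-1,1]$. Let $M$ be a random element of $\mathcal Z$, which may depend on them arbitrarily. Then*
$$\mathbb E\sum_{i<j}\xi_{ij}M_{ij}\le86\sum_{i=1}^NH\big(M_{i,[N]}\big).$$

For random signs, the inequality is sharp at every entropy level. Split the vertices into $k$ nearly equal groups, and let $M$ fill each block whose noise sum is positive. Both sides are then of order $Nk$. Symmetry is essential: the nonsymmetric matrix that fills each row with a positive noise sum has one bit per row, yet its correlation is of order $N^{3/2}$.

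To outline the proof, reveal vertices at random times, each at rate one. Let $\phi(t)$ be the sum of the entropies of the entries of $M$, each conditioned on the revealed part of its own row. The integral of $\phi$ is the total row entropy. We show that the subgraph revealed by time $t$ has entropy at most $\int_0^ts\phi(s)\,ds$. We also show that it determines all of $M$ up to $7\phi(t/3)$ expected errors, including entries between two unrevealed vertices. Chaining these approximations over a geometric sequence of times costs a constant multiple of $\int\phi$.

Since a learning algorithm defines a code, Theorem 1 is also a reduction. A *noiseless problem* is a pair $(\mu,f)$ with $f:\mathcal X\to\{0,1\}$. Its examples are i.i.d. copies of $(X,f(X))$ with $X\sim\mu$. For a sequence $(\varepsilon_k)$, write $\bar\varepsilon_n=\frac1{n+1}\sum_{k=0}^n\varepsilon_k$.

**Theorem 3** (REDUCTION TO NOISELESS CLASSIFICATION)

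*(i) For every classification algorithm $A$ there is an estimator $\hat g_n$ such that, for every $(\mu,\eta)$,*
$$\mathbb E\,\mathcal R(\hat g_n)-\mathcal R^*\le C\Big(\bar\varepsilon_n\log\frac9{\bar\varepsilon_n}+\frac1n\Big).$$
*Here $\varepsilon_k$ is the expected error of $A$ after $k$ examples of the noiseless problem $(\mu,g^*(X_0,\cdot))$, averaged over $X_0\sim\mu$.*

*(ii) Let $\mathcal P$ be any family of noiseless problems closed under $f\mapsto1-f$, and let $\varepsilon_k$ be its minimax expected error with $k$ examples. Let $\mathcal E_n$ be the minimax expected excess reconstruction risk over all $(\mu,\eta)$ such that $(\mu,g^*(x,\cdot))\in\mathcal P$ for every $x$. Then*
$$\varepsilon_{n+1}\le\mathcal E_n\le C\Big(\bar\varepsilon_n\log\frac9{\bar\varepsilon_n}+\frac1n\Big).$$

In (ii), therefore, $\mathcal E_n\to0$ if and only if $\varepsilon_n\to0$. If $\varepsilon_n\asymp n^{-\beta}$ with $0<\beta\le1$, the two rates agree up to logarithms. Ordinary classification has no such property: for thresholds, noise turns $1/n$ into $1/\sqrt n$.

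## 4 Scaling to Sparse Graphs and Sampled Pairs

We treat sparsity and subsampling in one model. Let $a:\mathcal X\to(0,1]$ be a known weight function, and set
$$a_i=a(X_i),\qquad\bar a=\mathbb E\,a(X_1),\qquad\mu_a(dx)=\frac{a(x)}{\bar a}\mu(dx),\qquad m=(n+1)\bar a .$$
Each pair carries a score $Y_{ij}=Y_{ji}\in[-1,1]$. Given the features, the scores of distinct pairs are independent, the law of $Y_{ij}$ is a fixed symmetric function of $(X_i,X_j)$, and
$$\mathbb E[Y_{ij}\mid X_i,X_j]=\Delta(X_i,X_j),\qquad\mathbb E\big[|Y_{ij}|\mid X_i,X_j\big]\le a_ia_j.\tag{2}$$
The optimal rule is now $g^*=\mathbb I\{\Delta>0\}$. The normalized excess risk is
$$\Lambda(g)=\bar a^{-2}\int|\Delta|\,|g-g^*|\,d\mu^{\otimes2}\in[0,1].$$
Three cases are of interest.

**(a) Dense graphs.** With $a\equiv1$ and $Y_{ij}=2e_{ij}-1$, we have $\Lambda(g)=\mathcal R(g)-\mathcal R^*$.

**(b) Sparse graphs.** Suppose that $\eta(x,x')\le a(x)a(x')$. Choose a symmetric threshold $0\le\tau(x,x')\le a(x)a(x')$ and put $Y_{ij}=(e_{ij}-\tau(X_i,X_j))/2$. Then $2\bar a^2\Lambda$ is the excess risk when a missed edge costs $1-\tau$ and a false edge costs $\tau$.

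**(c) Poisson sampling.** Inspect each pair independently with probability $a_ia_j$. Put $Y_{ij}=2e_{ij}-1$ if the pair is inspected, and $Y_{ij}=0$ otherwise. Then $\Lambda$ is the excess reconstruction risk under $\mu_a$. For uniform sampling of $B$ pairs on average, $\mu_a=\mu$ and $m\ge\sqrt{2B}$.

Let $T\subseteq[N]$ contain each vertex $j$ independently with probability $a_j$. We replace (1) by
$$\hat z\in\arg\max_{z\in\mathcal Z}\Big\{\sum_{i\ne j}\sigma_i\sigma_jY_{ij}\bar z_{ij}-225\operatorname{pen}(z)\Big\},\qquad\operatorname{pen}(z)=\sum_ia_i\,\mathbb E_T\,\ell_i(z,T).\tag{3}$$
Here $z\mapsto\bar z$ is a smoothing map, obtained from the features alone by solving a finite linear program (Lemma 10). It prevents the estimator from memorizing isolated edges. When $a\equiv1$ we take $\bar z=z$, so that in case (a) the estimators (1) and (3) coincide.

**Theorem 4** (WEIGHTED OCCAM BOUND) *In the model (2), for every neighborhood code, the estimator based on (3) satisfies*
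$$\mathbb E\,\Lambda(\hat g_n)\le\inf_g\Big\{2\Lambda(g)+2000\,\frac{\mathbb E\,L_K(g,\mu_a)}{m}\Big\},\qquad K\sim\mathrm{Binomial}(n+1,\bar a).$$

Since $\mathbb EK=m$, this is the guarantee for a dense graph on about $m$ vertices. In case (b), if $\eta$ is within a constant factor of its envelope, then $m^2$ is of the order of the expected number of edges.

For example, take $a=\min(1,\theta\sqrt{\lambda/n})$, where $\lambda$ is fixed and $\theta>0$ is a known function with $\mathbb E\,\theta(X_1)=1$. This is the envelope of a Chung–Lu graph (Chung and Lu, 2002) with bounded average degree and expected degrees capped at order $\sqrt n$. We get $m\sim\sqrt{\lambda n}$ however heavy the tail of $\theta$ is, so the power-law exponent does not affect the effective sample size.

Theorem 4 follows from a transductive bound that requires neither random features nor independent edges.

**Theorem 5** (DEPENDENT EDGES) *Fix $N$ vertices with arbitrary features. Let the scores $Y_{ij}\in[-1,1]$, $i<j$, be generated one at a time in a fixed order, with $\mathbb E[|Y_{ij}|\mid\text{past}]\le a_ia_j$. Define the symmetric arrays*
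$$\Delta_{ij}=\mathbb E[Y_{ij}\mid\text{past}],\qquad z^*_{ij}=\mathbb I\{\Delta_{ij}>0\},\qquad r_{ij}(z)=|\Delta_{ij}|\,|z_{ij}-z^*_{ij}|.$$
*Let $\sigma_1,\dots,\sigma_N$ be independent fair coins, independent of the scores. Then $\hat z$ in (3) satisfies, for every deterministic $z\in\mathcal Z$,*
$$4\,\mathbb E\sum_{i\ne j}(1-\sigma_i)(1-\sigma_j)\,r_{ij}(\hat z)\le2\,\mathbb E\sum_{i\ne j}r_{ij}(z)+2000\operatorname{pen}(z).$$

Edge probabilities may thus depend on earlier degrees or common neighbors, as long as they respect the envelope. The first term on the right vanishes if this dependence never moves a probability to the wrong side of the threshold for $z$.

## 5 Examples and Optimality

**VC classes.** Let $\mathcal G$ be a class of rules of VC dimension $V$, with the usual measurability conventions. By Sauer's lemma, its neighborhoods induce at most $(k+1)^V$ labelings of $k$ points. Coding these uniformly and applying Jensen's inequality in Theorem 4 gives
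$$\mathbb E\,\Lambda(\hat g_n)\le2\inf_{g\in\mathcal G}\Lambda(g)+C\,\frac{1+V\log(m+1)}m .$$
In case (a) this is the rate of Papa et al. (2016). For the power-law graphs above, the remainder is $O(V\log n/\sqrt n)$.

**Nonparametric neighborhoods.** Suppose that, for each $\varepsilon\in(0,1)$, the neighborhoods of $g^*$ are covered by $\exp(O(\varepsilon^{-r}))$ known brackets of $\mu$-mass at most $\varepsilon$. Encode a bracket, followed by the raw labels of the points it leaves undetermined. Then $L_k(g^*,\mu)=O(\varepsilon^{-r}+k\varepsilon)$. Theorem 1 gives the rate $n^{-1/(1+r)}$ for *every* $r>0$, where $r$ measures entropy on $\mathcal X$ rather than on $\mathcal X^2$.

**Smooth boundaries.** Let $\mu$ be uniform on $[0,1]^q$, $q\ge2$. Suppose that each Bayes neighborhood, or its complement, has the form $\{x_q\le b(x_1,\dots,x_{q-1})\}$ with $b$ in the unit Hölder ball of order $\gamma$. This ball has sup-norm entropy $O(\varepsilon^{-(q-1)/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The previous example gives the upper bound in
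$$\mathcal E_n\asymp n^{-\gamma/(\gamma+q-1)}.$$
The lower bound follows from Theorem 3(ii) and a standard construction (Korostelev and Tsybakov, 1993). Switch on at random each of $k^{q-1}$ disjoint bumps of volume $v=ck^{-(\gamma+q-1)}$, with $c$ small. A bump containing no sample point cannot be guessed, so $\varepsilon_{n+1}\ge\frac12k^{q-1}v(1-v)^{n+1}$. Now take $k=\lceil n^{1/(\gamma+q-1)}\rceil$.

**A tractable code.** Build a spanning tree on $x_1,\dots,x_k$ from the features. Let $\ell(y)=\log(2e)+c(y)\log(k+1)$, where $c(y)$ counts the tree edges whose endpoints have different labels. Kraft's inequality holds because $\sum_y(k+1)^{-c(y)}\le2e$. Problem (1) is then a minimum cut problem with $O(n^2)$ nodes and arcs. This special case is related to total variation denoising on grids (Hütter and Rigollet, 2016).

Finally, the ratio $L/m$ cannot be improved, for any weights and any complexity level up to $m$.

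**Theorem 6** (LOWER BOUND) *Fix any feature law, any weight function and an integer $1\le k\le m$. Append to each feature an independent uniform color in $[k]$. Consider case (a), case (c), or case (b) with $\tau(x,x')=a(x)a(x')/2$. There are a code and a finite family of functions $\eta$, all satisfying $\sup_jL_j(g^*,\mu_a)\le2k$, such that every estimator $\hat g$ has $\mathbb E\,\Lambda(\hat g)\ge k/(64m)$ for some member of the family.*

## 6 Conclusion

With conditionally independent edges, the excess risk of graph reconstruction is controlled by the cost of describing one Bayes neighborhood, and no margin condition is needed. This accounts for the fast rate of VC classes, gives the minimax rate for smooth neighborhoods, and carries over to sparse graphs with a known product envelope. Two natural questions remain: whether the weights can be learned from the graph at no cost in rate, and which codes other than cut codes allow efficient minimization.

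---

# Supplementary Material

Section A collects notation and a selection bound. Section B contains the proofs.

## A Notation and Tools

Until Section B.6, the features of the $N$ vertices are fixed, and so are the weights $a_i\in(0,1]$. Sums over $i\ne j$ run over ordered pairs. Put
$$\langle u,v\rangle=\sum_{i\ne j}u_{ij}v_{ij},\qquad d(u,v)=\sum_{i\ne j}a_ia_j|u_{ij}-v_{ij}|.$$

Give each vertex $i$ an exponential clock of rate $a_i$, independent of everything else. Let $U_t$ be the set of vertices whose clocks have rung by time $t$. For every set function $f$,
$$\frac d{dt}\mathbb Ef(U_t)=\sum_ja_j\,\mathbb E\big[f(U_t\cup\{j\})-f(U_t)\big].\tag{4}$$

Let $M$ be a random element of $\mathcal Z$. An entropy involving a random set is computed for each fixed value of that set, and then averaged. Define
$$\mathcal H(M)=\sum_ia_i\,\mathbb EH(M_{i,T}),\qquad\phi(t)=\sum_{i\ne j}a_ia_j\,\mathbb EH(M_{ij}\mid M_{i,U_t}).$$
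Conditioning reduces entropy, so $\phi$ is nonincreasing. Moreover,
$$\int_0^1\phi(t)\,dt=\sum_ia_i\,\mathbb EH(M_{i,U_1})\le\mathcal H(M)\le\mathbb E\operatorname{pen}(M).\tag{5}$$
The equality follows from (4). The first inequality holds because $1-e^{-a_j}\le a_j$, so that $U_1$ can be coupled to lie inside $T$. The second holds because entropy is at most the expected length of any code satisfying Kraft's inequality.

We also use the fact that the most likely value of a bit, given side information, is wrong with probability at most the conditional entropy of that bit.

**Lemma 7** (SELECTION) *Let $W$ take finitely many values, and let $F_w$ be integrable variables with $\mathbb Ee^{F_w}\le1$ for each $w$. For every probability vector $q$ with $q(W)>0$ almost surely, $\mathbb EF_W\le\mathbb E[-\log q(W)]$. In particular, $\mathbb EF_W\le H(W)$.*

*Proof.* By Jensen's inequality, $\mathbb E[F_W+\log q(W)]\le\log\mathbb E\sum_wq(w)e^{F_w}\le0$. $\square$

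## B Technical Proofs

### B.1 Recovering a Graph from a Random Induced Subgraph

A *decoder* is a map $\psi$ that sends a set $U$ and a graph on $U$ to an element of $\mathcal Z$. We abbreviate its value to $\psi(z[U])$. There are finitely many decoders.

**Lemma 8** (SAMPLED SUBGRAPHS) *For every law of $M$ and every $t>0$:*

*(i) $\mathbb EH(M[U_t])\le\int_0^ts\,\phi(s)\,ds$;*

*(ii) some decoder $\psi$ satisfies $\mathbb E\,d\big(M,\psi(M[U_{3t}])\big)\le7\phi(t)$.*

*Proof of (i).* Adding a vertex $j$ to a set $U$ raises $H(M[U])$ by at most $\sum_{i\in U\setminus\{j\}}H(M_{ij}\mid M_{i,U})$. The $i$-th summand depends on $U$ only through $U\setminus\{i\}$. The event $i\in U_s$ is independent of $U_s\setminus\{i\}$ and has probability at most $sa_i$. By (4), the derivative of $\mathbb EH(M[U_s])$ is therefore at most $s\phi(s)$.

*Proof of (ii).* Let $S$ and $S'$ be copies of $U_t$, and let $\kappa_i$ be Poisson variables with means $ta_i$. Take all of them independent of each other and of $M$. The set $U=S\cup S'\cup\{i:\kappa_i>0\}$ has the law of $U_{3t}$.

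We define two predictions of $M_{ij}$, for $i\ne j$:

- $P_{ij}$ is its most likely value given $M_{i,S}$.
- $Q_{ij}(u)$ is its most likely value given $M_{j,S'}=u$, chosen arbitrarily if this event has probability zero.

Write $u_j^*=M_{j,S'}$. Since $M$ is symmetric,
$$\mathbb E\sum_{i\ne j}a_ia_j|P_{ij}-M_{ij}|\le\phi(t),\qquad\mathbb E\sum_{i\ne j}a_ia_j|Q_{ij}(u_j^*)-M_{ij}|\le\phi(t).\tag{6}$$

When $j\notin U$, the vector $u_j^*$ cannot be read from $M[U]$, so we estimate it. For $u\in\{0,1\}^{S'\setminus\{j\}}$, set
$$q_j(u)=\prod_{i\in S'\setminus\{j\}}\mathbb P(M_{ij}=u_i\mid M_{i,S}),$$
$$D_j(u)=\sum_{i:\,i\ne j}a_i|Q_{ij}(u)-P_{ij}|,\qquad\hat D_j(u)=\sum_{i:\,i\ne j}\kappa_i|Q_{ij}(u)-P_{ij}|.$$
Let $\hat u_j$ minimize $\hat D_j(u)-\log q_j(u)$. This criterion involves $M$ only through the partial rows $M_{i,S}$ with $i\in U$. Hence $\hat u_j$ is a function of $(S,S',\kappa,M[U])$.

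Condition on $(M,S,S')$. Then $q_j$ is a fixed probability vector, and $\hat D_j(u)$ is Poisson with mean $tD_j(u)$. Since $1-e^{-1}\ge\frac12$, the variable $\exp(\frac t2D_j(u)-\hat D_j(u))$ has conditional expectation at most one. Lemma 7 and the definition of $\hat u_j$ give
$$\frac t2\,\mathbb ED_j(\hat u_j)\le\mathbb E\big[\hat D_j(\hat u_j)-\log q_j(\hat u_j)\big]\le t\,\mathbb ED_j(u_j^*)+\mathbb E[-\log q_j(u_j^*)].$$

Multiply by $a_j$ and sum over $j$. By (6), $\sum_ja_j\mathbb ED_j(u_j^*)\le2\phi(t)$. Also,
$$\sum_ja_j\,\mathbb E[-\log q_j(u_j^*)]=\sum_{i\ne j}a_j\,\mathbb P(i\in S')\,\mathbb EH(M_{ij}\mid M_{i,S})\le t\phi(t).$$
It follows that $\sum_ja_j\mathbb ED_j(\hat u_j)\le6\phi(t)$. With the first bound in (6), this gives
$$\mathbb E\sum_{i\ne j}a_ia_j|Q_{ij}(\hat u_j)-M_{ij}|\le7\phi(t).$$

Finally, let $\psi$ output the most likely value of each entry given $(U,M[U])$, with ties resolved as $0$. Its output lies in $\mathcal Z$. Since $(S,S',\kappa)$ is independent of $M$, its error probability at each entry is at most that of $Q_{ij}(\hat u_j)$. $\square$

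### B.2 Chaining, and Proof of Theorem 2

Call a bounded symmetric random matrix $\xi$ *admissible* if
$$\mathbb E\exp\Big(\frac t2\langle\xi,z-z'\rangle\Big)\le\exp\Big(\frac{t^2}2d(z,z')\Big)\quad\text{for all }z,z'\in\mathcal Z\text{ and }0\le t\le1.\tag{7}$$

In the setting of Theorem 5, the matrix $\xi_{ij}=\sigma_i\sigma_j(Y_{ij}-\Delta_{ij})$ is admissible. Indeed, $e^x\le1+x+x^2$ on $[-1,1]$, so for $|c|\le1$,
$$\mathbb E[e^{cY_{ij}}\mid\text{past}]\le1+c\Delta_{ij}+c^2a_ia_j\le\exp(c\Delta_{ij}+c^2a_ia_j).$$
Condition on $\sigma$, and apply this to the pairs $i<j$ in turn with $c=t\sigma_i\sigma_j(z_{ij}-z'_{ij})$. This yields (7). The same computation shows that the noise of Theorem 2, extended symmetrically, is admissible with $a\equiv1$.

**Lemma 9** (CHAINING) *Let $\xi$ be admissible, and let $M$ depend on it arbitrarily. For every decoder $\psi$, the graph $M^0=\psi(M[U_1])$ satisfies*
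$$\mathbb E\langle\xi,M^0\rangle\le\mathbb E\,d(M,M^0)+129\,\mathcal H(M).$$

*Proof.* Put $t_k=3^{-k}$. For $k\ge1$, let $M^k$ be decoded from $M[U_{t_k}]$ as in Lemma 8(ii). Writing $\delta_k=\mathbb E\,d(M,M^k)$, we have $\delta_k\le7\phi(t_{k+1})$ for $k\ge1$.

Fix $k\ge0$ and condition on the clocks. Both $M^k$ and $M^{k+1}$ are then functions of $W=M[U_{t_k}]$, say $z_W$ and $z'_W$. By (7), Lemma 7 applies to
$$F_w=\frac{t_k}2\langle\xi,z_w-z'_w\rangle-\frac{t_k^2}2d(z_w,z'_w).$$
Averaging over the clocks and using Lemma 8(i), we obtain
$$\mathbb E\langle\xi,M^k-M^{k+1}\rangle\le t_k(\delta_k+\delta_{k+1})+\frac2{t_k}\int_0^{t_k}s\phi(s)\,ds.\tag{8}$$
The same argument with the empty graph in place of $M^{k+1}$ gives $\mathbb E\langle\xi,M^k\rangle\le t_k(N^2+\phi(0))$, which tends to zero. Thus $\mathbb E\langle\xi,M^0\rangle$ is at most the sum over $k\ge0$ of the right-hand sides of (8).

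Since $t_{k+1}-t_{k+2}=2t_k/9$ and $\phi$ is nonincreasing,
$$\sum_{k\ge0}t_k(\delta_k+\delta_{k+1})=\delta_0+4\sum_{k\ge1}t_k\delta_k\le\delta_0+28\sum_{k\ge1}t_k\phi(t_{k+1})\le\delta_0+126\int_0^1\phi .$$
For each $s\in(0,1]$ we have $\sum_{k:\,t_k\ge s}s/t_k\le3/2$. The integral terms in (8) therefore sum to at most $3\int_0^1\phi$. We conclude by (5). $\square$

*Proof of Theorem 2.* Take $a\equiv1$, so that $\mathcal H(M)=\sum_iH(M_{i,[N]})$. Lemma 8(ii) and (5) provide a decoder with
$$\mathbb E\,d(M,M^0)\le7\phi(1/3)\le21\int_0^{1/3}\phi\le21\,\mathcal H(M).\tag{9}$$
Since $|\xi_{ij}|\le1$, we have $\langle\xi,M\rangle\le\langle\xi,M^0\rangle+d(M,M^0)$. Lemma 9 now gives $\mathbb E\langle\xi,M\rangle\le171\,\mathcal H(M)$. Divide by two to pass to unordered pairs. $\square$

### B.3 The Smoothing Map

**Lemma 10** (SMOOTHING) *There is a map $z\mapsto\bar z$ from $\mathcal Z$ to its convex hull, depending only on the features, the weights and the code, such that:*

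*(i) $d(z,\bar z)\le21\operatorname{pen}(z)$ for all $z\in\mathcal Z$;*

*(ii) $\mathbb E\langle\xi,\bar M\rangle\le200\,\mathbb E\operatorname{pen}(M)$ for every admissible $\xi$ with entries in $[-2,2]$ and every random $M\in\mathcal Z$.*

*When $a\equiv1$, the identity map has both properties.*

*Proof.* Consider the finite zero-sum game with payoff $\mathbb E\,d(z,\psi(z[U_1]))-21\operatorname{pen}(z)$. Inequality (9) holds for arbitrary weights. Together with (5), it shows that against every distribution of $z$, some decoder has nonpositive expected payoff. By von Neumann's minimax theorem, there is a random decoder $\Psi$ such that
$$\mathbb E\,d\big(z,\Psi(z[U_1])\big)\le21\operatorname{pen}(z)\qquad\text{for every }z\in\mathcal Z .$$
These are linear constraints on the law of $\Psi$. To fix a measurable choice, we take the feasible law of least Euclidean norm.

Set $\bar z=\mathbb E\,\Psi(z[U_1])$. Property (i) follows by convexity. For (ii), take $\Psi$ independent of $(\xi,M)$ and of the clocks, and apply Lemma 9 to each of its values. This gives
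$$\mathbb E\langle\xi,\bar M\rangle\le(21+129)\,\mathbb E\operatorname{pen}(M).$$
If $a\equiv1$, then $\langle\xi,M-\bar M\rangle\le2d(M,\bar M)\le42\operatorname{pen}(M)$. Hence the identity map satisfies (ii) with constant $192$. $\square$

### B.4 From Observed to Unobserved Vertices

In the setting of Theorem 5, define the training and test losses
$$\mathrm{Tr}(z)=\sum_{i\ne j}\sigma_i\sigma_j\,r_{ij}(z),\qquad\mathrm{Te}(z)=\sum_{i\ne j}(1-\sigma_i)(1-\sigma_j)\,r_{ij}(z).$$

**Lemma 11** (VERTEX SPLITTING) *For every random $M\in\mathcal Z$, which may depend on the coins and the scores,*
$$\mathbb E\,\mathrm{Te}(M)\le2\,\mathbb E\,\mathrm{Tr}(M)+8\,\mathcal H(M).$$

*Proof.* Put $\alpha_i=1-\sigma_i+\sqrt2\,\sigma_i$ and $\beta_j=1-\sigma_j-\sqrt2\,\sigma_j$. Because $r_{ij}$ is symmetric, the cross terms cancel and
$$\mathrm{Te}(M)-2\,\mathrm{Tr}(M)=\sum_{i\ne j}\alpha_i\beta_j\,|\Delta_{ij}|\,|M_{ij}-z^*_{ij}|.$$
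Let $P_{ij}$ be the most likely value of $M_{ij}$ given $M_{i,U_1}$. We have $|\alpha_i\beta_j\Delta_{ij}|\le2a_ia_j$. Replacing $M_{ij}$ by $P_{ij}$ therefore changes the expectation of the sum by at most $2\phi(1)\le2\mathcal H(M)$.

Each $\beta_j$ has mean below $-1/5$ and range $1+\sqrt2$. By Hoeffding's lemma,
$$\log\mathbb Ee^{c\beta_j}\le-\frac c5+\frac{3c^2}4\le0\qquad\text{for }0\le c\le\tfrac14 .$$
Fix $i$ and a deterministic binary vector $p$, and set
$$F_p=\frac{\alpha_i}{6a_i}\sum_{j:\,j\ne i}\beta_j\,|\Delta_{ij}|\,|p_j-z^*_{ij}|.$$
Given $\sigma_i$ and the scores, the $\beta_j$ with $j\ne i$ are independent, and their coefficients lie in $[0,\sqrt2/6]\subset[0,\frac14]$. Hence $\mathbb Ee^{F_p}\le1$.

Given $U_1$, the row $(P_{ij})_j$ is a function of $M_{i,U_1}$. Lemma 7 yields
$$\mathbb E\sum_{j:\,j\ne i}\alpha_i\beta_j\,|\Delta_{ij}|\,|P_{ij}-z^*_{ij}|\le6a_i\,\mathbb EH(M_{i,U_1}).$$
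Sum over $i$ and use (5). $\square$

### B.5 Proof of Theorem 5

Let $\xi_{ij}=\sigma_i\sigma_j(Y_{ij}-\Delta_{ij})$ and $\Delta^\sigma_{ij}=\sigma_i\sigma_j\Delta_{ij}$, and write $M=\hat z$. For every $z'\in\mathcal Z$,
$$\mathrm{Tr}(z')=\langle\Delta^\sigma,z^*-z'\rangle,\qquad|\langle\Delta^\sigma,z'-\bar z'\rangle|\le d(z',\bar z')\le21\operatorname{pen}(z').$$
Comparing the criterion (3) at $M$ and at $z$ therefore gives
$$\mathrm{Tr}(M)+204\operatorname{pen}(M)\le\mathrm{Tr}(z)+246\operatorname{pen}(z)+\langle\xi,\bar M\rangle-\langle\xi,\bar z\rangle .$$
The last term has mean zero, and Lemma 10(ii) bounds the mean of the one before it. Thus
$$\mathbb E\,\mathrm{Tr}(M)+4\,\mathbb E\operatorname{pen}(M)\le\mathbb E\,\mathrm{Tr}(z)+246\operatorname{pen}(z).$$
By Lemma 11 and (5), $\mathbb E\,\mathrm{Te}(M)$ is at most twice the left-hand side. Since the coins are independent of the scores, $\mathbb E\,\mathrm{Tr}(z)=\frac14\mathbb E\sum_{i\ne j}r_{ij}(z)$. We conclude that
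$$4\,\mathbb E\,\mathrm{Te}(M)\le2\,\mathbb E\sum_{i\ne j}r_{ij}(z)+1968\operatorname{pen}(z).\qquad\square$$

### B.6 Proof of Theorems 1 and 4

Draw $N=n+2$ i.i.d. features, all their scores and $N$ fair coins. Independently, draw a uniform ordered pair $(I,J)$ of distinct vertices. The event $\sigma_I=\sigma_J=0$ has probability $1/4$, and is independent of $(I,J)$, the features and the scores.

Conditionally on this event, the other $n$ vertices form a training graph and $(X_I,X_J)$ is a fresh test pair. The entry $\hat z_{IJ}$ is then exactly the randomized prediction $\hat g_n(X_I,X_J)$. Consequently,
$$\bar a^2\,\mathbb E\,\Lambda(\hat g_n)=\mathbb E[r_{IJ}(\hat z)\mid\sigma_I=\sigma_J=0]=\frac{4\,\mathbb E\,\mathrm{Te}(\hat z)}{N(N-1)}.$$

Fix a rule $g$ and apply Theorem 5 conditionally on the features, with $z_{ij}=g(X_i,X_j)$ for $i\ne j$. The first term of that bound involves
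$$\mathbb E\sum_{i\ne j}r_{ij}(z)=N(N-1)\,\bar a^2\Lambda(g).$$
For the penalty, the size of $T\setminus\{i\}$ is distributed as $K$. Given this size, the retained features are i.i.d. with law $\mu_a$ and independent of $X_i$. The factor $a_i$ turns the law of $X_i$ into $\bar a\mu_a$. Hence
$$\mathbb E\operatorname{pen}(z)=N\bar a\,\mathbb EL_K(g,\mu_a).$$
Dividing by $N(N-1)\bar a^2$ proves Theorem 4.

Theorem 1 is case (a), because $\mathbb I\{z_{ij}\ne e_{ij}\}=e_{ij}-(2e_{ij}-1)z_{ij}$ and $K=n+1$. $\square$

### B.7 Proof of Theorem 3

*(i)* If $A$ is randomized, draw its random seeds once and condition on them. Given a labeled list of length $k$, let $A$ predict each label from the preceding examples. For fixed features, the positions of its mistakes determine the labels.

To a labeling with $s$ mistakes, assign the length
$$\ell=\log\binom ks+\log\big((s+1)(s+2)\big).$$
Kraft's inequality holds because $\sum_{s\ge0}1/((s+1)(s+2))=1$. The bounds $\binom ks\le(ek/s)^s$ and $(s+1)(s+2)\le2\cdot3^s$ give $\ell\le1+s\log(9k/s)$, with the value $1$ at $s=0$. This bound is concave in $s$.

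For $k=n+1$ and the labels $g^*(X_0,X_j)$, the expected number of mistakes is $(n+1)\bar\varepsilon_n$. By Jensen's inequality, the average of $L_{n+1}(g^*,\mu)$ over the seeds is at most $1+(n+1)\bar\varepsilon_n\log(9/\bar\varepsilon_n)$. Apply Theorem 1 with $g=g^*$.

*(ii)* For the upper bound, apply (i) to algorithms that approach the minimax error at each sample size. The function $x\log(9/x)$ is continuous and increasing on $[0,1]$.

For the lower bound, let $(\mu,f)\in\mathcal P$ and set $\eta(x,x')=f(x)\oplus f(x')$, where $\oplus$ is addition modulo two. Every Bayes neighborhood is $f$ or $1-f$, so $(\mu,\eta)$ belongs to the model, and $\mathcal R^*=0$.

Given $n+1$ examples labeled by $f$, build the training graph on the first $n$ and run any reconstruction method to get $\hat g$. Predict $f(x)$ by $\hat g(x,X_{n+1})\oplus f(X_{n+1})$. This classifier has expected error exactly $\mathbb E\,\mathcal R(\hat g)$, so $\varepsilon_{n+1}\le\mathcal E_n$. $\square$

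### B.8 Proof of Theorem 6

We use Assouad's method. Let $h=k/(4m)\le1/4$, and let $\omega$ range over symmetric $k\times k$ sign matrices. For features $x,x'$ with colors $c,c'$, set
$$\eta(x,x')=\begin{cases}(1+h\omega_{cc'})/2&\text{in cases (a) and (c)},\\[2pt]a(x)a(x')(1+h\omega_{cc'})/2&\text{in case (b)}.\end{cases}$$
In every case, $\Delta(x,x')$ has the sign of $\omega_{cc'}$, and $|\Delta(x,x')|\ge a(x)a(x')h/4$. Each Bayes neighborhood is a union of color classes, so it can be coded with length $(k+1)\log2\le2k$.

For $0<p\le1/2$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Ber}(p(1+h))\,\big\|\,\mathrm{Ber}(p(1-h))\big)\le\frac{4p^2h^2}{p(1-h)(1-p(1-h))}\le16ph^2 .$$
Change one sign $\omega_{cc'}=\omega_{c'c}$ from $+1$ to $-1$. A training pair with these colors contributes at most $8a_ia_jh^2$ to the divergence between the two laws of the data. Other pairs contribute nothing. The total divergence is at most
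$$\binom n2\cdot\frac2{k^2}\cdot8\bar a^2h^2\le\frac{8m^2h^2}{k^2}=\frac12 .$$
By Pinsker's inequality, the two laws are at total variation distance at most $1/2$.

Under the uniform prior on $\omega$, any estimator therefore disagrees with $g^*$ at each fixed test pair with probability at least $1/4$. Its average normalized excess risk is at least $h/16=k/(64m)$. $\square$
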